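# On the Uniqueness of Equilibrium in a Given Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** Allen, Arkolakis, and Li show that a network model has a unique equilibrium on every network when the spectral radius of its absolute elasticities is below one. They leave open how the network matters beyond that point. This paper gives a two-sided answer in terms of a log-Sobolev constant θ of the flows at any one equilibrium. With one interaction of constant elasticity $a>1$ on a connected network, the equilibrium is unique if $\theta\ge (a-1)/a$. If flows are symmetric, it is not unique when $\theta<(a-1)/(a+1)$. Neither bound can be improved. With many complementary interactions and home shares bounded below, uniqueness persists for increasing returns up to a fixed multiple of $\min\{\theta,1\}$, computed from pooled flows. The same multiplicity bound applies when these interactions have symmetric kernels and derive from suitable convex local potentials. For constant elasticities of any sign, a computable condition gives uniqueness and global convergence of the standard iteration.

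## 1 Introduction

Quantitative models of trade, cities and social interactions are usually solved on one network, the one in the data. The main tool for showing that their predictions are determinate is instead a statement about all networks at once. When that tool does not apply, a researcher faces two questions. Is the equilibrium of this particular economy unique anyway? And which feature of the network decides the matter?

I study these questions for systems in which $N\ge2$ agents interact in $H$ ways:

$$x_{ih}=\sum_{j=1}^N K_{ijh}\,f_{jh}(x_{j1},\dots,x_{jH}).\tag{1}$$

The kernels $K_{ijh}\ge 0$ describe the network, the functions $f_{jh}$ are positive and differentiable, and an equilibrium is a strictly positive solution. Allen, Arkolakis, and Li (2020, 2024), henceforth AAL, prove uniqueness when the matrix of bounds on the elasticities has spectral radius below one. Above one, they construct some network with multiple equilibria. They close by asking how the heterogeneity of agents affects the outcome, and Allen and Arkolakis (2025, Section 6.5) raise the question again for geography.

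The answer given here uses only the elasticities and the bilateral shares at a single equilibrium. From the shares one forms an index of integration θ, which equals one in a frictionless economy and tends to zero near autarky. Consider one interaction with constant elasticity $a>1$, symmetric flows on a connected network, and $\theta<1$. Theorem 1 says that

$$a-1\le\frac{\theta}{1-\theta}\ \Longrightarrow\ \text{uniqueness},\qquad a-1>\frac{2\theta}{1-\theta}\ \Longrightarrow\ \text{multiplicity}.\tag{2}$$

On every such network, of any size, θ therefore determines within a factor of two how much increasing returns the economy can bear. That factor is optimal. The uniqueness half also allows asymmetric flows and variable elasticities in $(1,a]$.

Theorem 2 treats many complementary interactions, each with its own network and with home shares bounded below. Under a further reciprocity condition it is again two-sided, with constants that do not depend on $N$. Theorem 3 allows constant elasticities of any sign and provides an algorithm.

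The idea is to compare two entropy costs. A second equilibrium reallocates activity, and bilateral flows must be redirected to sustain the reallocation. The index θ is the smallest ratio of the cost of redirecting flows to the size of the reallocation. Increasing returns must pay that cost, and an adding-up identity limits what they can pay. With several interactions there is no such identity, and constructing a substitute is the main technical step.

The closest earlier results multiply the elasticities by the Birkhoff (1957) contraction coefficient of the kernel. Gautier and Tudisco (2019) do this for a broad class of constant elasticity systems, and Cao and Wang (2026) bring the approach to gravity models. Those conditions are only sufficient. They depend on the most extreme cross-ratio of the kernel, so a single zero flow removes the gain. Section 3.1 gives economies in which that gain vanishes as $N$ grows, while the gain obtained here does not. Gautier, Hein, and Tudisco (2020) use Birkhoff's coefficient to bound log-Sobolev constants from below. Ouazad (2024) searches for multiple spatial equilibria numerically.

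There is also a related literature on elliptic equations. It is classical there that the failure of a Sobolev inequality produces a second solution, and the multiplicity proof below follows that idea. Sharp uniqueness results rest on curvature (Bidaut-Véron and Véron, 1991; Dolbeault, Esteban, and Loss, 2014). Bartolucci and Jevnikar (2022) derive uniqueness from a Sobolev constant in a free boundary problem. The uniqueness results here assume no geometric structure.

Section 2 states the results and adds five remarks. Section 3 applies them to spatial, production and social networks. Proofs of the lemmas and theorems are in the Appendix.

## 2 Main Results

Fix an equilibrium $x^*$, observed or computed. Its shares form stochastic matrices $P_h$ with entries $P_{ijh}=K_{ijh}f_{jh}(x_j^*)/x_{ih}^*$. As in Dekle, Eaton, and Kortum (2008), write $\hat x=x/x^*$ and $\hat f_{jh}(\hat x_j)=f_{jh}(x_j)/f_{jh}(x^*_j)$. Then (1) becomes

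$$\hat x_{ih}=\sum_j P_{ijh}\hat f_{jh}(\hat x_j).\tag{3}$$

The network is *connected* if $\sum_hP_h$ is irreducible.

Let $P$ be an irreducible stochastic matrix with stationary distribution π. Call $\pi_i$ the *size* of agent $i$ and $X_{ij}=\pi_iP_{ij}$ the *flows*. The *home share* of a set $S$ is $\sum_{i,j\in S}X_{ij}/\pi(S)$. Write $\|u\|_p=(E_\pi |u|^p)^{1/p}$, and let $D(\mu\|\pi)=\sum_i\mu_i\ln(\mu_i/\pi_i)$ denote relative entropy.

**Definition.** The *integration index* $\theta(P)$ is the supremum of the numbers $\vartheta\ge0$ such that

$$D(\nu\|X)\ge(1+\vartheta)\,D(\mu\|\pi)\tag{4}$$

for every distribution ν on pairs $(i,j)$ whose two marginals are equal, where μ denotes the common marginal.

This is a discrete-time logarithmic Sobolev constant. Two lemmas record what is needed about it. The first is a finite version of the semiboundedness argument of Federbush (1969) and Gross (1975).

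**Lemma 1.** *Let $0<\vartheta\le\theta(P)$ be finite and let $U\in\mathbb R^N$. If some $v\in\mathbb R^N_{++}$ satisfies $v_i\le\sum_jP_{ij}e^{U_j}v_j$ for all $i$, then $E_\pi e^{U/\vartheta}\ge1$.*

The second rests on the known duality between entropy and norm inequalities (Ahlswede and Gács, 1976; Carlen and Cordero-Erausquin, 2009). Let $\lambda_*$ be the second largest eigenvalue of the stochastic matrix whose flows are $(X+X^\top)/2$.

**Lemma 2.** *Let $0\le\vartheta<\infty$ and $p=2/(1+\vartheta)$.*

*(a) If $\sum_{ij}X_{ij}u_iu_j\le\|u\|_p^2$ for all $u\ge0$, then $\theta\ge\vartheta$. The converse holds if $X$ is symmetric.*

*(b) If $X$ is symmetric and $\theta\ge\vartheta$, then $\lambda_*\le\frac{1-\vartheta}{1+\vartheta}$, and every nonempty set $S$ has home share at most $\pi(S)^\vartheta$.*

*(c) If $0<\vartheta<1$ and $\lambda_*\le\frac{1-\vartheta}{1+\vartheta}\,\pi_{\min}^{\vartheta}$, then $\theta\ge\vartheta$.*

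*Proof.* See Appendix A.1 for both lemmas. □

### 2.1 Main Theorems

**Theorem 1.** *Let $H=1$ and $a>1$. Suppose the network is connected, and let $\theta=\theta(P)$.*

*(i) If the elasticity of every $f_j$ lies everywhere in $(1,a]$ and $\theta\ge\frac{a-1}{a}$, then $x^*$ is the only equilibrium.*

*(ii) If every $f_j$ has constant elasticity $a$, flows are symmetric, and $\theta<\frac{a-1}{a+1}$, then there is an equilibrium that is not proportional to $x^*$.*

*(iii) For each $a>1$, the bound in (i) cannot be lowered and the bound in (ii) cannot be raised, even with constant elasticity and symmetric positive flows.*

*Proof.* See Appendix A.2. □

Flows are symmetric whenever $K$ is symmetric up to row and column factors. Part (ii) differs from AAL's converse because it concerns the network at hand. By (2), no other sufficient condition can more than double the admissible range of $a-1$ on any network with symmetric flows.

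For many interactions, two definitions are needed.

The system is **complementary** of degree $a>1$, with bounds $\delta\in(0,1)$ and $Z\ge1$, if three conditions hold:

- The network is connected, and $P_{iih}\ge\delta$ for all $i,h$.
- There are numbers $z_h\in[1,Z]$ and irreducible stochastic $H\times H$ matrices $B_j$ whose nonzero entries are at least δ.
- For all $j,h$ and all $\hat x\in\mathbb R^H_{++}$, with $w_h=(\ln\hat x_h)/z_h$,

$$a\,(B_jw)_h\ \le\ \frac{\ln\hat f_{jh}(\hat x)}{z_h}\ \le\ \frac1Z\ln\sum_{h'}B_{jhh'}e^{aZw_{h'}}.\tag{5}$$

Condition (5) places each interaction between a Cobb–Douglas and a CES function. It holds for every irreducible matrix $\mathbf A=(\alpha_{hh'})\ge0$ of constant elasticities with spectral radius $a=\rho(\mathbf A)>1$. To see this, let $z$ be the Perron vector with smallest entry one, and set $Z=\max_h z_h$ and $B_{jhh'}=\alpha_{hh'}z_{h'}/(az_h)$.

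In a complementary system, the stochastic matrix $Q_{ih,jh'}=P_{ijh}B_{jhh'}$ is irreducible. It is a rescaling of the Jacobian at $x^*$. Let $\pi_{ih}$ be its stationary distribution and let $m_i=\sum_h\pi_{ih}$. The *pooled flows* $\bar X_{ij}=\sum_h\pi_{ih}P_{ijh}$ have both marginals equal to $m$. Let $\bar\theta$ be the integration index of the matrix $\bar X_{ij}/m_i$.

The system is **reciprocal** of degree $a$ if three conditions hold:

- Each kernel is symmetric, so that $K_{ijh}=K_{jih}$.
- $f_{jh}=\partial R_j/\partial x_h$, where $R_j$ is $C^2$, convex, and homogeneous of degree $1+a$.
- $\max_h f_{jh}(x)/x_h\to\infty$ as $x$ approaches a nonzero boundary point of $\mathbb R^H_+$.

The second condition has the form of Hotelling's lemma. The third is vacuous when $H=1$.

**Theorem 2.** *There is a constant $c>0$, depending only on $(H,\delta,Z)$, such that the following holds for every complementary system of degree $a>1$.*

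*(i) If $a-1\le c\min\{\bar\theta,1\}$, then $x^*$ is the only equilibrium.*

*(ii) If the system is also reciprocal of degree $a$, with all $z_h=1$, and $\bar\theta<\frac{a-1}{a+1}$, then there is an equilibrium that is not proportional to $x^*$.*

*Proof.* See Appendix A.3. □

Only the pooled network needs to be well integrated. The separate networks may be sparse or even disconnected. The proof gives an explicit but very small $c$, so this theorem identifies the order of the threshold and is not meant as a numerical test.

The third theorem provides such a test. Consider constant elasticities of any sign, with endogenous scalars $\lambda_h>0$:

$$\lambda_hx_{ih}=\sum_jK_{ijh}\prod_{h'}x_{jh'}^{\alpha_{hh'}}.\tag{6}$$

Let $P_{ijh}$ again be the share of the $j$th term at $x^*$. Write $\operatorname{osc}y=\max_i y_i-\min_i y_i$, and let $\tau(P)\le1$ be the Lipschitz constant of $y\mapsto\ln Pe^y$ in this seminorm. The coefficient τ is submultiplicative. For positive $P$, the theorem of Birkhoff (1957) states that

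$$\tau(P)=\tanh\Big(\tfrac14\ln\max_{i,j,k,l}\frac{P_{ij}P_{kl}}{P_{il}P_{kj}}\Big).$$

Define the mixing time $T(P)=\sum_{n\ge1}\tau(P^n)$. It is finite when some power of $P$ is positive.

**Theorem 3.** *(i) Form a matrix $\mathbf G$ by choosing, for each $h$, either row $h$ of $\tau(P_h)|\mathbf A|$ or, if $T(P_h)<\infty$, row $h$ of $T(P_h)|\mathbf A-\mathbf I|$. If $\rho(\mathbf G)<1$, then the solution of (6) is unique up to the scale of each column. From any positive starting point, iterating the right side of (6) converges geometrically to $x^*$, up to those scales.*

*(ii) If $P$ is irreducible, its flow matrix is symmetric and positive semidefinite, and $\theta<1$, then*

$$\frac{\theta}{4+\ell}\le\frac1{T(P)}\le\frac{2\theta}{1-\theta},\qquad \ell=\max\{0,\ln\ln(1/\pi_{\min})\}.$$

*Proof.* See Appendix A.4. □

Taking the first option in every row gives the known Birkhoff condition. The second option helps for interactions that are close to constant returns in their own outcome. With one interaction and $a>1$ it reads $(a-1)T(P)<1$. This follows from the Birkhoff condition $a\tau(P)<1$, because $T\le\tau/(1-\tau)$. Under the assumptions of part (ii), it also finds the true threshold up to a doubly logarithmic factor when θ is bounded away from one.

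### 2.2 Remarks

The first two remarks turn Theorem 1 into simple tests.

**Remark 1. *(Home shares)*** Suppose flows are symmetric and the elasticity is constant. By Lemma 2(b), there are multiple equilibria as soon as some group of agents satisfies

$$\text{home share}\ >\ \text{size}^{\frac{a-1}{a+1}}.\tag{7}$$

One small and fairly self-contained group is enough, however well connected the rest of the economy is.

**Remark 2. *(One eigenvalue)*** By Lemma 2(c), the condition on θ in Theorem 1(i) holds whenever

$$(2a-1)\,\lambda_*\le\pi_{\min}^{(a-1)/a}.\tag{8}$$

This test does not require symmetry.

The next three remarks explain the hypotheses.

**Remark 3. *(Asymmetry helps)*** The quadratic form in Lemma 2(a) depends only on $X+X^\top$. Hence θ is at least the index of the symmetrized flows. Among networks with given two-way volumes, the symmetric one has the smallest index.

**Remark 4. *(The converse needs symmetry)*** On the directed ring $P_{ii}=P_{i,i+1}=\frac12$, placing ν on a single pair $(i,i)$ gives $\theta\le\ln2/\ln N$. Yet the equilibrium is unique for every $N$ and every constant elasticity $a\in(1,2]$. Indeed $\hat x_{i+1}^a=2\hat x_i-\hat x_i^a$, so $\hat x_i<1$ implies $\hat x_{i+1}<1$. The identity $\sum_i\hat x_i=\sum_i\hat x_i^a$ then forces $\hat x=\mathbf 1$.

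**Remark 5. *(Signs matter)*** Theorem 2(i) does not extend to negative elasticities by taking absolute values. Let $H=2$, $\alpha_{11}=\alpha_{22}=0$ and $\alpha_{12}=\alpha_{21}=-a<-1$. Give both interactions the same symmetric positive flows, and suppose $X_{ij}<(\pi_i\pi_j)^{a/(a-1)}$ for one pair.

With $p=1-1/a$, minimize $u^\top Xv$ over $u,v\ge0$ with $\|u\|_p=\|v\|_p=1$. Point masses show that the minimum is below one. The minimizer is interior because $p<1$ and $X$ is positive. Its first-order conditions say that $(u^{-1/a},v^{-1/a})$ is a nonconstant solution of (6) in changes. So one small flow produces multiplicity. By Lemma 2(c), θ stays away from zero as that flow vanishes, provided the limiting network is connected.

## 3 Applications

### 3.1 Spatial Networks

Consider the model of Allen and Arkolakis (2014), with elasticity of substitution $\sigma>1$, productivity spillover α and amenity spillover β. Suppose that $\alpha+\beta>0$ and $\gamma_1=1-\alpha(\sigma-1)-\beta\sigma>0$. In terms of population $L$ and wages $w$, set

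$$x_1=L^{1-\alpha(\sigma-1)}w^\sigma,\qquad x_2=L^{-\beta(\sigma-1)}w^{1-\sigma}.$$

Let $W$ be welfare, $P_1$ the sales shares and $P_2$ the expenditure shares. The interior equilibrium conditions are

$$\hat W^{\sigma-1}\hat x_{ih}=\sum_jP_{ijh}\,\hat L_j^{(\alpha+\beta)(\sigma-1)}\hat x_{jh},\qquad h=1,2.\tag{9}$$

Total population and the numeraire fix the two scales. Since $x_1^{\sigma-1}x_2^\sigma=L^{(\sigma-1)\gamma_1}$, this is system (6), and both rows of $\mathbf A-\mathbf I$ equal $\frac{\alpha+\beta}{\gamma_1}(\sigma-1,\sigma)$. Hence

$$a=\rho(\mathbf A)=1+(2\sigma-1)(\alpha+\beta)/\gamma_1>1.$$

Because trade is balanced, $P_2$ is the time reversal of $P_1$, and their powers have the same cross-ratios. Theorem 3 thus gives uniqueness for arbitrary finite trade costs whenever $(a-1)T(P_1)<1$.

If trade flows are symmetric, then $P_1=P_2=P$. By (9), $\hat x_1$ and $\hat x_2$ are positive eigenvectors of one positive matrix, so they are proportional. After rescaling, the model is exactly $\hat x=P\hat x^a$, and both parts (i) and (ii) of Theorem 1 apply.

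For example, let $\sigma=9$, $\alpha=0.1$ and $\beta=-0.08$, so that $\frac{a-1}{a+1}\approx0.156$. Suppose some region earns one percent of income and spends half of it at home. Then $\theta\le\ln0.5/\ln0.01<0.151$, so there is a second equilibrium whatever the remaining symmetric flows are.

The results also show how distance matters. Place identical locations on an $n\times n$ torus with $K_{ij}=(1+\operatorname{dist}_{ij})^{-\zeta}$, and take the uniform equilibrium as $x^*$.

- **If $0<\zeta<2$, there is $a_0>1$ such that the equilibrium is unique for all $a\in(1,a_0)$ and all $n$.** The convolution density $NP_{ij}$ is bounded below uniformly in $n$. It is also uniformly bounded in $L^r(\pi)$ for $r<2/\zeta$. Choose an integer $k\ge2$ with $k/(k-1)<2/\zeta$. Young's inequality bounds $N(P^k)_{ij}$ above, so $\tau(P^k)$ stays away from one. Hence $T\le k/(1-\tau(P^k))$ is bounded.
- **If $\zeta\ge2$, every $a>1$ gives multiplicity for large $n$.** The mean distance shipped is $o(n)$. The home share of half the torus therefore tends to one, and (7) applies.

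Estimated distance elasticities of trade are near one (Head and Mayer, 2014), which falls in the first case. The Birkhoff condition cannot separate the two cases, since $\tau(P)\to1$ for every $\zeta>0$.

### 3.2 Production Networks

Let $H$ industries each have their own symmetric network of spillovers, with a connected union. The wage per efficiency unit is $x_{ih}=\sum_jK_{ijh}E_{jh}$, where $E_{jh}$ is effective labor. Residents sort across industries according to Fréchet abilities with shape $s\in(1,2)$, so income per resident is proportional to $\Phi_j=(\sum_hb_{jh}x_{jh}^s)^{1/s}$. Population is proportional to $\Phi_j^a$, with $a>1$. Up to a common scalar, which homogeneity removes,

$$E_{jh}=b_{jh}x_{jh}^{s-1}\Phi_j^{1+a-s}=\frac{\partial}{\partial x_{jh}}\frac{\Phi_j^{1+a}}{1+a}.$$

The system is therefore reciprocal. Let $\omega_{jh}$ be the industry shares of local income at $x^*$. Jensen's inequality gives (5) with $z_h=1$, $Z=2$ and

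$$B_{jhh'}=\tfrac{s-1}{a}\mathbf 1_{h=h'}+\tfrac{1+a-s}{a}\,\omega_{jh'}\ \ge\ (2-s)\,\omega_{jh'}.$$

If home shares and industry shares are bounded below, both parts of Theorem 2 apply. The threshold is then governed by the integration of spillover flows summed over industries.

### 3.3 Social Networks

Let $x_i$ be the average of $x_j^a$ over the friends of $i$ in a connected $d$-regular graph with $N>2$. A pair of friends has size $2/N$ and home share $1/d$. By (7), there are multiple equilibria whenever

$$d<(N/2)^{\frac{a-1}{a+1}}.$$

By (8), the equilibrium is unique whenever $(2a-1)\lambda_*\le N^{-(a-1)/a}$.

Uniqueness at a fixed $a>1$ thus requires the number of friends to grow like a power of the population. Local stability of the iteration, up to scale, requires much less. It holds when the nontrivial eigenvalues are below $1/a$ in modulus, which expanders of bounded degree achieve.

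## 4 Conclusion

For the increasing-returns systems of Theorems 1 and 2, a log-Sobolev constant of equilibrium flows measures how far uniqueness extends beyond a spectral radius of one. With one constant-elasticity interaction and symmetric flows, it locates the threshold within an optimal factor of two. With many complementary and reciprocal interactions, it does so up to constants independent of the number of agents.

These results do not count the equilibria above the threshold. They also give no converse for general directed flows or mixed signs, where Remarks 4 and 5 show that θ alone cannot decide.

## A Appendix

Two elementary facts are used repeatedly. The first is Gibbs' inequality,

$$E_\mu F\le D(\mu\|\pi)+\ln E_\pi e^F,$$

valid for $F$ with values in $[-\infty,\infty)$. The second concerns a strictly convex function $M$ and points $0<t_1<t_2$:

$$M(t_2)\le M(t_1)\ \Longrightarrow\ M(t_1)<M(0).\tag{10}$$

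### A.1 Proof of Lemmas 1 and 2

**Lemma 1.** Let $V_i=\sum_jP_{ij}e^{U_j}v_j\ge v_i$ and $P'_{ij}=P_{ij}e^{U_j}v_j/V_i$. Let μ be stationary for $P'$ and set $\nu_{ij}=\mu_iP'_{ij}$. Both marginals of ν equal μ, so (4) gives

$$\vartheta D(\mu\|\pi)\le D(\nu\|X)-D(\mu\|\pi)=E_\mu[U+\ln v-\ln V]\le E_\mu U.$$

By Gibbs' inequality, $E_\mu U\le\vartheta D(\mu\|\pi)+\vartheta\ln E_\pi e^{U/\vartheta}$. Hence $\ln E_\pi e^{U/\vartheta}\ge0$. □

**Lemma 2(a).** Assume the norm inequality. Given ν with marginals μ, put $u=(\mu/\pi)^{1/p}$, so that $\|u\|_p=1$. Gibbs' inequality yields

$$D(\nu\|X)\ge E_\nu\ln(u_iu_j)-\ln u^\top Xu\ge\tfrac2pD(\mu\|\pi).$$

Conversely, let $X$ be symmetric and $\theta\ge\vartheta$, and take $u\ge0$ with $u^\top Xu>0$. The distribution $\nu_{ij}=X_{ij}u_iu_j/u^\top Xu$ has equal marginals μ. By Gibbs' inequality and (4),

$$\ln u^\top Xu=2E_\mu\ln u-D(\nu\|X)\le\tfrac2p\big[D(\mu\|\pi)+\ln E_\pi u^p\big]-\tfrac2pD(\mu\|\pi)=\ln\|u\|_p^2.$$

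**(b).** For the home share, apply (a) to the indicator of $S$. For the eigenvalue, apply (a) to $u=1+t\xi$, where ξ is an eigenvector for $\lambda_*$ with mean zero and variance one. This gives $1+\lambda_*t^2\le1+(p-1)t^2+O(t^3)$, and $p-1=\frac{1-\vartheta}{1+\vartheta}$.

**(c).** The General Hypercontractivity Theorem (O'Donnell, 2014, Chapter 10), applied to a single finite probability space, states that for $q>2$,

$$(E_\pi u)^2+\frac{\pi_{\min}^{1-2/q}}{q-1}\operatorname{Var}_\pi u\le\|u\|_{q/(q-1)}^2.$$

Take $q=2/(1-\vartheta)$. Since $u^\top Xu\le(E_\pi u)^2+\lambda_*\operatorname{Var}_\pi u$, part (a) applies. □

### A.2 Proof of Theorem 1

**Part (i).** Let $\epsilon=a-1$, and suppose $y=\ln\hat x\neq0$ solves (3). By the mean value theorem, $\hat f_j=e^{y_j+U_j}$ with $U_j=\epsilon_jy_j$ and $0<\epsilon_j\le\epsilon$. Averaging (3) against π gives

$$E_\pi\big[e^y(e^U-1)\big]=0.$$

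Each $U_j/\epsilon$ lies between $0$ and $y_j$, so $(e^{U_j}-1)(e^{y_j}-e^{U_j/\epsilon})\ge0$. Therefore $E_\pi[e^{U/\epsilon}(e^U-1)]\le0$.

The function $M(t)=E_\pi e^{tU}$ is strictly convex because $U\ne0$, and we have shown that $M(1+1/\epsilon)\le M(1/\epsilon)$. By (10), $M(1+1/\epsilon)<1$. But Lemma 1, with $v=e^y$ and $\vartheta=\epsilon/(1+\epsilon)$, gives $M(1+1/\epsilon)\ge1$. This is a contradiction.

**Part (ii).** In the variables $x_i=\pi_i\hat x_i$, the system reads $x_i=\sum_jX_{ij}\pi_j^{-a}x_j^a$, which is reciprocal. The proof of Theorem 2(ii) below covers this case without any assumption on home shares.

**Part (iii).** Let $N=2$, $\pi=(\eta,1-\eta)$ and $P_{ij}=\lambda\mathbf 1_{i=j}+(1-\lambda)\pi_j$, with $0<\lambda<1$. Flows are symmetric and positive, and $\lambda_*=\lambda$. Solutions of $\hat x=P\hat x^a$ correspond one to one, through $t=\hat x_1/\hat x_2$, to fixed points of

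$$g(t)=\frac{P_{11}t^a+P_{12}}{P_{21}t^a+P_{22}}.$$

For the bound in (i), fix $0<\vartheta<(a-1)/a$ and set $\lambda=\frac{1-\vartheta}{1+\vartheta}\eta^\vartheta$ with $\eta\le\frac12$. Lemma 2(c) gives $\theta\ge\vartheta$. At $t_0=\eta^{-1/a}>1$ we have $g(t_0)\ge\lambda/(2\eta)$. This exceeds $t_0$ for small η, because $1-\vartheta>1/a$. Since $g$ is bounded, it has a fixed point above $t_0$, which is a second equilibrium.

For the bound in (ii), take $\eta=\frac12$ and $\lambda<1/a$. Then $\tau(P)=\lambda$, so any solution satisfies $\operatorname{osc}\ln\hat x\le a\lambda\operatorname{osc}\ln\hat x$, and the equilibrium is unique. Lemma 2(b) gives $\theta\le\frac{1-\lambda}{1+\lambda}$, which tends to $\frac{a-1}{a+1}$ as $\lambda\uparrow1/a$. □

### A.3 Proof of Theorem 2

**Part (i).** Let $\epsilon=a-1$ and define

$$\kappa=\frac{\delta^{2H}}H,\qquad\Gamma=\frac{2H}{\kappa\delta},\qquad L=1+\ln\frac1\delta,$$

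$$C_1=8\Gamma+1,\qquad C_2=L+\frac1\kappa,\qquad C_3=\frac{8H}{\kappa^2\delta^2},$$

$$\gamma=\frac{\kappa\delta}{64\,C_1^2(2+C_2)},\qquad c=\frac{\gamma}{ZL(1+2C_3)}.$$

The hypothesis implies $\epsilon\le\gamma$. Note also that $\gamma\le\frac18$, $\gamma\Gamma\le\frac12$ and $\gamma C_1C_2\le\frac1{64}$.

*Step 1: Mixing across interactions.* If $B_{ihh'}>0$, stationarity gives $\pi_{ih'}\ge\pi_{ih}P_{iih}B_{ihh'}\ge\delta^2\pi_{ih}$. By irreducibility, $\pi_{ih}\ge\kappa m_i$ for all $i,h$. In the same way, the stationary distribution $b_i$ of $B_i$ has all entries at least κ.

Let $\xi\in\mathbb R^H$. Applying Cauchy–Schwarz along a path from its largest to its smallest entry gives

$$\sum_{h,h'}B_{ihh'}(\xi_h-\xi_{h'})^2\ge\frac\delta H(\operatorname{osc}\xi)^2.\tag{11}$$

Under $b_i$, the covariance of ξ and $\xi-B_i\xi$ equals $\frac12\sum_{h,h'} b_{ih}B_{ihh'}(\xi_h-\xi_{h'})^2$. That covariance is at most the product of the two oscillations. Hence

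$$\operatorname{osc}\xi\le\Gamma\operatorname{osc}(\xi-B_i\xi).\tag{12}$$

*Step 2: From the pooled network to $Q$.* I claim that

$$\theta(Q)\ge\frac{\min\{\bar\theta,1\}}{1+2C_3}.\tag{13}$$

Let $Y$ be the flows of $Q$. Take ν with equal marginals μ and $D(\nu\|Y)<\infty$, and let $\bar\nu,\bar\mu$ be the sums of ν and μ over interactions. Put

$$I=D(\nu\|Y)-D(\mu\|\pi),\qquad F=D(\mu\|\pi)-D(\bar\mu\|m),\qquad g=\sqrt{\mu/\pi}.$$

Gibbs' inequality gives $I\ge-\ln g^\top Yg\ge1-g^\top Yg$. Keeping only the terms with $i=j$ and using (11),

$$I\ge\tfrac12\sum Y_{ih,jh'}(g_{ih}-g_{jh'})^2\ge\frac{\kappa\delta^2}{2H}\sum_im_i(\operatorname{osc}g_i)^2.$$

Let $E_i$ and $\operatorname{Var}_i$ refer to the weights $\pi_{ih}/m_i\ge\kappa$. Omit agents with $g_i=0$. Since $\ln t\le t-1$,

$$F=\sum_im_iE_i\Big[g_i^2\ln\frac{g_i^2}{E_ig_i^2}\Big]\le\sum_im_i\frac{\operatorname{Var}_i(g_i^2)}{E_ig_i^2}\le\frac4\kappa\sum_im_i(\operatorname{osc}g_i)^2\le C_3I.$$

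Let $\vartheta=\min\{\bar\theta,1\}$. Aggregation does not increase relative entropy, so

$$D(\nu\|Y)\ge D(\bar\nu\|\bar X)\ge(1+\vartheta)D(\bar\mu\|m).$$

This says that $\vartheta D(\bar\mu\|m)\le I+F$. Therefore $\vartheta D(\mu\|\pi)\le I+2F\le(1+2C_3)I$, which proves (13).

*Step 3: The outcomes of one agent stay close together.* Suppose $\hat x\ne\mathbf 1$ solves (3). Let $w_{ih}=(\ln\hat x_{ih})/z_h$ and $v_i=aB_iw_i$. Since $1\le z_h\le Z$, the power mean inequality and (5) give

$$e^{w_{ih}}\ge\sum_jP_{ijh}e^{v_{jh}},\qquad e^{Zw}\le Qe^{aZw}.\tag{14}$$

Fix $i$ and set

$$r=w_i-v_i,\qquad d_i=\max_h|r_h|,\qquad\bar w_i=b_i\cdot w_i,\qquad n_i=L-\epsilon\bar w_i.$$

Because $w_i-B_iw_i=r+\epsilon B_iw_i$ and $\epsilon\Gamma\le\frac12$, inequality (12) gives $\operatorname{osc}w_i\le4\Gamma d_i$. Also $b_i\cdot r=-\epsilon\bar w_i$, so $\epsilon|\bar w_i|\le d_i$. As $a\le2$, all the numbers $w_{ih}$, $aw_{ih}$ and $v_{ih}$ lie in

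$$J_i=[\bar w_i-C_1d_i,\ \bar w_i+C_1d_i].$$

The term $j=i$ in the first inequality of (14) gives $r_h\ge\ln\delta$, that is, $L+r_h\ge1$. Since $n_i=\sum_hb_{ih}(L+r_h)$, we obtain $n_i\ge1$ and $-L\le r_h\le n_i/\kappa$. Consequently

$$d_i\le C_2n_i,\qquad L-\epsilon t\ge n_i/2\quad\text{for }t\in J_i.\tag{15}$$

*Step 4: A substitute for the adding-up identity.* The half-line $\{t:L-\epsilon t\ge\frac12\}$ contains $0$ and every $J_i$. On it, define

$$\varphi(t)=(1-\epsilon t/L)^{-\gamma/\epsilon}.$$

This function is increasing and strictly convex, with $\varphi(0)=1$ and $\varphi(t)\ge e^{\gamma t/L}$. Moreover

$$\frac{\varphi''(t)}{\varphi'(t)}=\frac{\gamma+\epsilon}{L-\epsilon t}\le\frac12.$$

On $J_i$, (15) improves this bound to $4\gamma/n_i$. Since $4\gamma C_1C_2\le\ln2$, it follows that

$$\tfrac12\varphi'(\bar w_i)\le\varphi'\le2\varphi'(\bar w_i),\qquad\varphi''\le\frac{8\gamma\,\varphi'(\bar w_i)}{n_i}\qquad\text{on }J_i.\tag{16}$$

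I claim that $E_\pi\varphi(aw)\le E_\pi\varphi(w)$. The proof compares a gain from averaging across agents with a loss from averaging across interactions. Both are measured in units of $\Psi_i=\varphi'(\bar w_i)d_i^2/n_i$.

For the gain, define

$$\Delta(u,v)=\varphi(u)-\varphi(v)+\varphi'(u)(e^{v-u}-1)=\int_u^v\big[\varphi'(u)e^{t-u}-\varphi'(t)\big]dt.$$

The function $\varphi'(t)e^{-t/2}$ is nonincreasing, and $e^{s/2}-1\ge1-e^{-s/2}\ge\frac s{2+s}$ for $s\ge0$. For either ordering of $u$ and $v$, these facts give

$$\Delta(u,v)\ge\int_{\min(u,v)}^{\max(u,v)}\varphi'(t)\frac{|t-u|}{2+|t-u|}\,dt\ge0.$$

By the first inequality of (14),

$$\varphi(w_{ih})-\sum_jP_{ijh}\varphi(v_{jh})\ge\sum_jP_{ijh}\Delta(w_{ih},v_{jh})\ge\delta\,\Delta(w_{ih},v_{ih}).$$

For an index $h$ with $|r_h|=d_i$, (15) and (16) give $\Delta(w_{ih},v_{ih})\ge\Psi_i/(4(2+C_2))$. Write $\pi'_{jh}=\sum_i\pi_{ih}P_{ijh}$. Summing against π and using $\pi_{ih}\ge\kappa m_i$,

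$$E_\pi\varphi(w)-\sum_{j,h}\pi'_{jh}\varphi(v_{jh})\ge\frac{\kappa\delta}{4(2+C_2)}\sum_im_i\Psi_i.\tag{17}$$

For the loss, note that $v_{jh}$ is the mean of the numbers $aw_{jh'}$ under row $h$ of $B_j$. Taylor's theorem and (16) give

$$\sum_{h'}B_{jhh'}\varphi(aw_{jh'})-\varphi(v_{jh})\le\tfrac12(2C_1d_j)^2\max_{J_j}\varphi''\le16\gamma C_1^2\Psi_j.$$

Stationarity gives $\sum_h\pi'_{jh}B_{jhh'}=\pi_{jh'}$ and $\sum_h\pi'_{jh}=m_j$. Hence

$$E_\pi\varphi(aw)-\sum_{j,h}\pi'_{jh}\varphi(v_{jh})\le16\gamma C_1^2\sum_jm_j\Psi_j.\tag{18}$$

By the choice of γ, the right sides of (17) and (18) are equal. This proves the claim.

*Step 5: Contradiction.* Since $w\ne0$, the function $t\mapsto E_\pi\varphi(tw)$ is strictly convex on $[0,a]$. Step 4 and (10) give

$$E_\pi e^{\gamma w/L}\le E_\pi\varphi(w)<1.$$

By the hypothesis and (13), the number $\vartheta'=\epsilon ZL/\gamma$ is at most $\theta(Q)$. The second inequality of (14) allows us to apply Lemma 1 to $Q$, with the positive vector $e^{Zw}$, with $U=\epsilon Zw$, and with $\vartheta'$. It gives $E_\pi e^{\gamma w/L}\ge1$, a contradiction. □

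**Part (ii).** We first identify the weights. Let $\Omega=\sum_{i,h}x^*_{ih}f_{ih}(x^*_i)$ and $\pi_{ih}=x^*_{ih}f_{ih}(x_i^*)/\Omega$. Symmetry of the kernels makes $\pi_{ih}P_{ijh}$ symmetric in $(i,j)$.

Differentiating (5) at $w=0$ shows that $aB_j$ is the elasticity matrix of $f_j$ at $x_j^*$. Symmetry of the Hessian of $R_j$ and Euler's theorem then give $\sum_h\pi_{jh}B_{jhh'}=\pi_{jh'}$. So π is the stationary distribution of $Q$, and $\bar X$ is symmetric. When $H=1$, simply $\bar X=X$.

The rest of the proof uses only reciprocity, connectedness and, if $H>1$, positive home shares.

*Step 1: A maximization problem.* Drop the hats on $x$. Let $\langle u,x\rangle=\sum_{i,h}\pi_{ih}u_{ih}x_{ih}$ and $(Pu)_{ih}=\sum_jP_{ijh}u_{jh}$. The operator $P$ is self-adjoint for this inner product.

Put $\hat R_j(x_j)=(1+a)R_j(x_j^*x_j)/\Omega$, where the product is entrywise. Then $\hat R_j(\mathbf 1)=m_j$ and $\partial_h\hat R_j=(1+a)\pi_{jh}\hat f_{jh}$. Define

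$$\mathcal S=\Big\{x\gg0:\sum_j\hat R_j(x_j)=1\Big\},\qquad\mathcal C=\{u\ge0:\langle u,x\rangle\le1\text{ for all }x\in\mathcal S\}.$$

Convexity and Euler's theorem give

$$\langle\hat f(x),x'\rangle\le\langle\hat f(x),x\rangle=1\qquad\text{for }x,x'\in\mathcal S.$$

Thus $\hat f(\mathcal S)\subset\mathcal C$. Since $\mathbf 1\in\mathcal S$, the set $\mathcal S$ is bounded and the convex set $\mathcal C$ is compact. Let $\Lambda=\max_{u\in\mathcal C}\langle u,Pu\rangle$.

*Step 2: The value exceeds one.* Apply Lemma 2(a) with $\vartheta=\frac{a-1}{a+1}$. It yields $g\ge0$ with $\sum_jm_jg_j^{1+1/a}=1$ and $g^\top\bar Xg>1$. Set $u_{jh}=g_j$.

For $x\in\mathcal S$, define $t_j$ by $\hat R_j(x_j)=m_jt_j^{1+a}$. The points $x_j/t_j$ and $\mathbf 1$ lie on the same level set of $\hat R_j$, so convexity gives $\sum_h\pi_{jh}x_{jh}\le m_jt_j$. By Hölder's inequality, $\langle u,x\rangle\le\sum_jm_jg_jt_j\le1$. Hence $u\in\mathcal C$, and $\Lambda\ge g^\top\bar Xg>1$.

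*Step 3: A perturbed equilibrium.* For $\eta>0$, let $P^\eta u=Pu+\eta\langle u,\mathbf 1\rangle\mathbf 1$. Let $u^\eta$ maximize $\langle u,P^\eta u\rangle$ on $\mathcal C$, with value $\Lambda_\eta\in[\Lambda,\Lambda+\eta]$. Put $x^\eta=P^\eta u^\eta/\Lambda_\eta\gg0$. The first-order condition is

$$\langle u,x^\eta\rangle\le\langle u^\eta,x^\eta\rangle=1\qquad\text{for all }u\in\mathcal C.$$

Write $x^\eta=tx'$ with $x'\in\mathcal S$. Taking $u=\hat f(x')$ gives $t\le1$, while $u^\eta\in\mathcal C$ gives $t\ge1$. So $x^\eta$ belongs to $\mathcal S$ and maximizes $\langle u^\eta,\cdot\rangle$ there. The Lagrange condition and Euler's theorem give $u^\eta=\hat f(x^\eta)$. Therefore

$$\Lambda_\eta x^\eta=P\hat f(x^\eta)+\eta\langle u^\eta,\mathbf 1\rangle\mathbf 1.\tag{19}$$

*Step 4: The limit.* Along a sequence $\eta\to0$, let $(x^\eta,u^\eta)\to(x,u)$. Then $x\neq0$, because $\langle u,x\rangle=1$.

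Each $x_j$ is either zero or strictly positive. This is immediate for $H=1$. For $H>1$, (19) bounds $\hat f_{jh}(x_j^\eta)/x^\eta_{jh}$ by $\Lambda_\eta/P_{jjh}$, and the third condition of reciprocity excludes any other boundary limit.

If $x_j\gg0$ and $P_{ijh}>0$, then (19) gives $x_{ih}>0$. Connectedness now implies $x\gg0$. Hence $x\in\mathcal S$ and $\Lambda x=P\hat f(x)$.

Since $\Lambda>1$, we have $x\neq\mathbf 1$, and no other multiple of $\mathbf 1$ lies in $\mathcal S$. By homogeneity, $\Lambda^{-1/(a-1)}x$ solves (3), and it is not proportional to $\mathbf 1$. □

### A.4 Proof of Theorem 3

**Part (i).** Let $\mathcal P_hy=\ln P_he^y$. Up to constants in each column, the logarithms of the iterates relative to $x^*$ satisfy

$$y_h^{t+1}=\mathcal P_h(y_h^t+U_h^t),\qquad U_h^t=\sum_{h'}(\mathbf A-\mathbf I)_{hh'}y_{h'}^t.$$

Let $d^t_h=\operatorname{osc}y_h^t$. Since $\mathcal P_h0=0$, we have $d_h^t\le\tau(P_h)(|\mathbf A|d^{t-1})_h$. We may also telescope:

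$$y_h^t=\mathcal P_h^ty_h^0+\sum_{n=1}^t\Big[\mathcal P_h^n(y_h^{t-n}+U_h^{t-n})-\mathcal P_h^ny_h^{t-n}\Big].$$

Because $\mathcal P_h^ny=\ln P_h^ne^y$, this gives

$$d_h^t\le\tau(P_h^t)\,d_h^0+\sum_{n=1}^t\tau(P_h^n)\big(|\mathbf A-\mathbf I|\,d^{t-n}\big)_h.$$

Use in each row the bound chosen for $\mathbf G$. Then

$$d^t\le q^t+\sum_{n=1}^t\mathbf G_nd^{t-n}\qquad\text{for all }t\ge0,$$

where $q^t$ and $\mathbf G_n$ are nonnegative, $q^0=d^0$, and $\sum_n\mathbf G_n=\mathbf G$. Both sequences decay geometrically, by submultiplicativity of τ.

Choose $r>1$ so close to one that $\sum_tr^tq^t<\infty$ and $\mathbf G(r)=\sum_nr^n\mathbf G_n$ has spectral radius below one. The partial sums $S_k=\sum_{t\le k}r^td^t$ satisfy

$$S_k\le\sum_tr^tq^t+\mathbf G(r)S_k.$$

They are bounded because $(\mathbf I-\mathbf G(r))^{-1}\ge0$. Hence $d^t=O(r^{-t})$. If the iteration starts from another solution, $d^t$ is constant in $t$, and so it must be zero.

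**Part (ii).** An irreducible positive semidefinite flow matrix has positive diagonal, so $T<\infty$. Suppose $1/T>2\theta/(1-\theta)$, and choose $a-1$ strictly between these two numbers. Then part (i) and Theorem 1(ii) contradict each other. This proves the upper bound, and it shows that $\theta>0$.

The lower bound adapts the mixing argument of Diaconis and Saloff-Coste (1996). Let $p=2/(1+\theta)$ and $k=\frac{1+\theta}{1-\theta}$. Lemma 2(a) and Cauchy–Schwarz for the form $X$ give $u^\top Xv\le\|u\|_p\|v\|_p$. The conjugate exponent of $p$ is $kp$, so $\|Pv\|_{kp}\le\|v\|_p$. Applying this to $|v|^{r/p}$ and using Jensen's inequality gives $\|Pv\|_{kr}\le\|v\|_r$ for all $r\ge p$.

Take $n=\lceil\ell/\ln k\rceil$, so that $k^n\ge\ln(1/\pi_{\min})$. Then

$$\|P^nv\|_\infty\le\pi_{\min}^{-1/(2k^n)}\|P^nv\|_{2k^n}\le\sqrt e\,\|v\|_2.$$

By duality, $\|P^nv\|_2\le\sqrt e\,\|v\|_1$. The nontrivial eigenvalues of $P$ lie in $[0,1/k]$ by Lemma 2(b). Therefore, for every $t\ge1$,

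$$\Big|\frac{(P^{2n+t})_{ij}}{\pi_j}-1\Big|\le ek^{-t}.$$

Birkhoff's formula gives $\tau(P^{2n+t})\le ek^{-t}$ when the right side is below one, and this bound is trivial otherwise. Finally $k-1\ge\ln k\ge2\theta$, so

$$T\le2n+\frac e{k-1}\le2+\frac\ell\theta+\frac e{2\theta}\le\frac{4+\ell}\theta.\qquad\square$$
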